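\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\R{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\cB{{\mathcal B}}
\def\cM{{\mathcal M}}
\def\cS{{\mathcal S}}
\def\dd{\mathrm{d}}
\def\eps{\varepsilon}

\title{The M\'ezard-Parisi prediction to all orders in pseudo-dimension $d>1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that the M\'ezard-Parisi limit for the random assignment problem is the first term of a complete asymptotic expansion. The edge costs are assumed to have a finite mean and a distribution function equal to $x^d\omega(x^\alpha)$ near zero, where $d>1/2$, $\alpha>0$ and $\omega$ is analytic with $\omega(0)=1$. Every cumulant of the optimal cost, suitably normalized, then expands to all orders in $1/n$ and $n^{-\alpha/d}$, and the distribution function of the optimal cost has an Edgeworth expansion of every order.
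\end{abstract}

\section{Introduction}

Let the edges of the complete bipartite graph $K_{n,n}$ carry independent copies $\{X_{i,j}\}$ of a non-negative random variable $X$. The \emph{random assignment problem} concerns the cost of the cheapest perfect matching,
\[
M_n:=\min_{\sigma\in\mathfrak S_n}\sum_{i=1}^nX_{i,\sigma(i)}.
\]
The model has \emph{pseudo-dimension} $d$ when $\PP(X\le x)\sim x^d$ as $x\to0^+$. In this setting, the replica method led M\'ezard and Parisi \cite{MePa85} to predict that
\begin{equation}\label{prediction}
\frac{M_n}{n^{1-1/d}}\ \xrightarrow[n\to\infty]{\PP}\ -d\int_\R f(x)\ln f(x)\,\dd x,
\end{equation}
where $f\colon\R\to[0,1]$ is determined by the \emph{cavity equation}
\begin{equation}\label{rde}
f(x)=\exp\left(-\int_{-x}^{\infty}d(x+y)^{d-1}f(y)\,\dd y\right).
\end{equation}
The case $d=1$ is due to Aldous \cite{Al01}. W\"astlund \cite{Wa12} obtained convergence for $d\ge1$ by truncating the integral in (\ref{rde}) at a level $\lambda<\infty$, and Larsson \cite{La14} extended this to $0<d<1$. For $d>1$, Salez \cite{Sa15} proved that (\ref{rde}) has exactly one solution and that the truncated solutions converge to it, which identifies the limit as the one in (\ref{prediction}). A positive-temperature analogue was recently established by Shkrob \cite{Sh26}.

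These results describe the leading order only. For exponential costs much more is known: $\EE M_n=\sum_{k\le n}k^{-2}$ \cite{LiWa04,NaPrSh05}, and there are exact formulas for the higher moments \cite{Wa05,Wa26}. For uniform costs, Mordant \cite{Mo26} has proved a central limit theorem. On the physics side, the first corrections to $\EE M_n$ were computed non-rigorously in \cite{MePa87,PaRa02} for $d=1$, and by Caracciolo, D'Achille, Malatesta and Sicuro \cite{CDMS17} for general $d$. The latter authors also assert that only integer powers of $1/n$ occur for the power law $\PP(X\le x)=x^d$.

Our aim is to continue (\ref{prediction}) to all orders, for the whole distribution of $M_n$. We assume that
\begin{equation}\label{hyp}
\EE X<\infty\quad\text{and}\quad\PP(X\le x)=x^d\omega(x^\alpha)\ \text{ for all small }x\ge0,
\end{equation}
where $\alpha>0$ and $\omega$ is analytic near $0$, with $\omega(0)=1$. The relevant exponents form the set
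\[
\cS:=\{i+j\alpha/d\colon i,j=0,1,2,\ldots\}.
\]
Write $\kappa_m$ for the $m$-th cumulant, and set $Y_n:=(M_n-\EE M_n)/\sqrt{\mathrm{Var}\,M_n}$. To define the \emph{Edgeworth approximation} $\mathcal E_{n,k}$, expand
\begin{equation}\label{edgeworth}
\exp\Bigg(-\frac{s^2}2+\sum_{m=3}^{k+2}\frac{\kappa_m(Y_n)}{m!}(\mathrm is)^mz^{m-2}\Bigg)
\end{equation}
up to degree $k$ in $z$ and then set $z=1$. The result is the Fourier transform of a signed measure, and $\mathcal E_{n,k}$ is its distribution function.

\begin{theorem}\label{th:main}
Let $d>1/2$ and assume (\ref{hyp}).
\begin{enumerate}
\item[(i)] For every $m\ge1$ there are real numbers $\{a_{m,s}\}_{s\in\cS}$ such that, for every $r>0$,
\[
\frac{\kappa_m(M_n)}{n^{1-m/d}}=\sum_{s\in\cS,\ s<r}\frac{a_{m,s}}{n^s}+O(n^{-r})\qquad\text{as }n\to\infty.
\]
The leading coefficient $a_{m,0}$ depends only on $m$ and $d$. Moreover, $a_{2,0}>0$ and $a_{1,0}=-d\int_\R f\ln f$, where $f$ is the unique non-increasing solution to (\ref{rde}).
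\item[(ii)] For every $k\ge0$,
\[
\sup_{x\in\R}\left|\PP(Y_n\le x)-\mathcal E_{n,k}(x)\right|=O\left(n^{-(k+1)/2}\right).
\]
\end{enumerate}
\end{theorem}

The leading terms for $m=1,2$ already give (\ref{prediction}) under (\ref{hyp}), and the case $k=0$ of (ii) is a Berry-Esseen bound. For uniform, power-law and Weibull costs one can take $\alpha=d$, so the expansions in (i) proceed in integer powers of $1/n$. This confirms the above assertion of \cite{CDMS17} for $d>1/2$. Gamma laws with shape $d>1/2$ are covered, after rescaling, by $\alpha=1$. To our knowledge, no expansion to all orders was previously available for non-exponential costs satisfying (\ref{hyp}), even for the mean in the uniform case.

\paragraph{Remark 1.}
The condition $d>1/2$ makes the kernel in (\ref{rde}) locally square integrable, and our proof depends on this. We leave the range $0<d\le1/2$ open. The coefficients $a_{m,s}$ are obtained as limits of expressions built from $f$ and $\omega$. Apart from $a_{1,0}$ we do not evaluate them, and we make no claim about the values predicted in \cite{CDMS17}.

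\paragraph{Remark 2.}
We start from an exact description of the dual variables of the assignment problem. A spanning-tree formula for their density was used by Mordant \cite{Mo26} for uniform costs, and Xu \cite[Theorem 2]{Xu26} expressed the expected optimal cost as an average over a uniform point of the simplex. Proposition \ref{pr:dual} is close to both results. Our main new step is to show that the dual variables depend \emph{analytically} on an empirical measure, although $x\mapsto x_+^d$ is not smooth. The change of variables that achieves this is in the spirit of Calder\'on's treatment of the Cauchy integral on Lipschitz curves \cite{Ca77}. The remaining steps adapt the classical theory of smooth functions of sample means \cite{BhGh78}.

\paragraph{}
Section 2 collects the facts we need about (\ref{rde}), and Section 3 gives the law of the dual variables. Section 4 contains the analytic perturbation theory. The two parts of Theorem \ref{th:main} are deduced in Sections 5 and 6. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $n$, or on the parameters $\lambda,L,N$ used below.

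\section{The cavity equation $(n=\infty)$}

Set $\Lambda(x):=x_+^d$ and $\Lambda'(x):=dx^{d-1}{\bf 1}_{x>0}$. The \emph{truncated equation} is (\ref{rde}) for $x\in[-\lambda,\lambda]$, with the upper limit $\infty$ replaced by $\lambda$. Its solutions are extended by $1$ on the left and by $0$ on the right. For $d>1$, the existence, uniqueness and convergence statements below are the main theorem of \cite{Sa15}. Since we also need smaller values of $d$, we give a proof. It follows the compactness argument of \cite[Section 3]{Sa15}, and uses an integrated form of the symmetry found in \cite[Section 2]{Sa15}.

\begin{proposition}\label{pr:cavity}
For $d>0$, equation (\ref{rde}) has a unique non-increasing solution $f$. Any non-increasing solutions $f_\lambda$ of the truncated equations satisfy $f_\lambda\to f$ and $\int f_\lambda\ln f_\lambda\to\int f\ln f$ as $\lambda\to\infty$. Moreover, $f(x)=\PP(Z>x)$ for a random variable $Z$ such that
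\[
\PP(|Z|>x)\le Ce^{-cx^d}\qquad(x\ge0).
\]
With $G(x):=-\ln f(x)=\EE\Lambda(x+Z)$ and $G'(x)=\EE\Lambda'(x+Z)$, the density $fG'$ of $Z$ is positive and bounded, and $G(Z)$ is a standard exponential variable.
\end{proposition}

\begin{proof}
Let $f$ be a non-increasing solution. It is not identically zero, so $\int_1^\infty y^{d-1}f(y)\,\dd y<\infty$. Hence $G(x)=\int_0^\infty\Lambda'(s)f(s-x)\,\dd s$ is finite and continuous, and tends to $0$ at $-\infty$. Thus $f$ is the continuous tail function of a variable $Z$ that is unbounded above, and $f(Z)$ is uniform. The formulas for $G$ and $G'$ follow from Fubini's theorem.

\emph{Tails and existence.} The truncated equation has a non-increasing solution by Schauder's theorem, since the non-increasing functions $[-\lambda,\lambda]\to[0,1]$ form a compact convex subset of $L^1$. Let $f_\lambda$ be such a solution, allowing $\lambda=\infty$. By monotonicity,
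\begin{equation}\label{mono}
f_\lambda(y)\le\exp\left(-f_\lambda(x)\Lambda(x+y)\right)\qquad(|x|<\lambda,\ y\in\R).
\end{equation}
If $f_\lambda(0)<1/e$, then $f_\lambda(x)=1/e$ for some $x\in(-\lambda,0)$, and (\ref{mono}) gives
\[
1=\int_{-x}^\lambda\Lambda'(x+y)f_\lambda(y)\,\dd y\le\int_0^\infty\min\left(f_\lambda(0),e^{-s/e}\right)\dd s\le2e\sqrt{f_\lambda(0)}.
\]
So $f_\lambda(0)\ge(2e)^{-2}$ in all cases. For $y\ge0$, we deduce from (\ref{mono}) that $f_\lambda(y)\le e^{-cy^d}$, and then that
\[
1-f_\lambda(-y)\le\int_0^\infty\Lambda'(s)f_\lambda(s+y)\,\dd s\le Ce^{-cy^d}.
\]
By Helly's theorem and dominated convergence, every sequence $\lambda\to\infty$ has a subsequence along which $f_\lambda$ converges to a solution of (\ref{rde}), with convergence of $\int f_\lambda\ln f_\lambda$.

\emph{Uniqueness.} For tail functions $g,h$ of independent variables $Y_g,Y_h$, set $\langle g,h\rangle:=\EE\Lambda(Y_g+Y_h)$ and $Th(x):=\exp(-\EE\Lambda(x+Y_h))$. The bracket is symmetric and non-decreasing in each argument, and $T$ reverses order. If $\EE\Lambda(Y_h)<\infty$, then $Th$ is a continuous tail function, so
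\[
\langle Th,h\rangle=\EE\left[-\ln Th(Y_{Th})\right]=1.
\]
Given two solutions $f,g$, put $h^+=\max(f,g)$ and $h^-=\min(f,g)$. Then $Th^+\le h^-$ and $h^+\le Th^-$, whence
\[
1=\langle Th^+,h^+\rangle\le\langle h^-,h^+\rangle\le\langle h^-,Th^-\rangle=1.
\]
As $x\mapsto\EE\Lambda(x+Y_{h^+})$ is strictly increasing, we must have $Th^+=h^-$. So for each $x$, the number $Th^+(x)$ equals $Tf(x)$ or $Tg(x)$, and therefore $h^+$ coincides with $f$ or with $g$ on all of $(-x,\infty)$. Letting $x\to\infty$ shows that $f\ge g$ or $g\ge f$. Applying $T$ gives the opposite inequality, so $f=g$.

\emph{Bounded density.} For $d\ge1$ we have $G'(x)\le C(1+x_+)^{d-1}$, which suffices. For $d<1$ and $h>0$, let $\Delta_h:=\sup_x(f(x)-f(x+h))$ and $s_0:=2^{-1/d}$. Splitting the integral at $s_0$,
\[
\Delta_h\le\sup_x\int_0^\infty\Lambda'(s)\left(f(s-x-h)-f(s-x)\right)\dd s\le\frac{\Delta_h}2+\Lambda'(s_0)h.
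\]
Hence $f$ is Lipschitz.
\end{proof}

\section{The law of the dual variables $(n<\infty)$}

From now on $d>1/2$, (\ref{hyp}) holds, and
\[
\gamma:=\tfrac12\min\left(d-\tfrac12,\tfrac12\right),\qquad\xi_{i,j}:=n^{1/d}X_{i,j},\qquad M:=n^{1/d}M_n.
\]
Fix $x_0>0$ so small that (\ref{hyp}) holds on $[0,x_0]$ and the hazard rate of $X$ is positive and continuous on $(0,x_0]$. We temporarily assume that the hazard rate is constant on $[x_0,\infty)$; this is removed in Proposition \ref{pr:coupling}. The density of $X$ is then $O(x^{d-1}e^{-cx})$, and its derivative is $O(x^{d-2}e^{-cx})$. Consequently the density $\rho$ of $\xi_{1,1}$ satisfies, for $|h|\le1$,
\begin{equation}\label{rho}
\|\rho\|_2\le C,\qquad\|\rho(\cdot+h)-\rho\|_1+\|\rho(\cdot+h)-\rho\|_2\le C|h|^\gamma.
\end{equation}
Let $\bar F(s):=\PP(\xi_{1,1}>s)$. For $v\in\R^n$ and $j\ne k$, define
\begin{align*}
\mu_j^v(u)&:=\rho(u+v_j)\prod_{l\ne j}\bar F(u+v_l),&p_j(v)&:=\int_\R\mu^v_j,\\
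\mu_{jk}^v(u)&:=\rho(u+v_j)\rho(u+v_k)\prod_{l\ne j,k}\bar F(u+v_l),&w_{jk}(v)&:=\int_\R\mu^v_{jk}.
\end{align*}
Thus $p_j(v)$ is the probability that $j$ minimizes $\xi_{1,j}-v_j$. Let ${\bf m}_v$ be the finite measure on $\R^n$ with density
\[
\Bigg(\sum_{(e_1,\ldots,e_{n-1})}\ \prod_{i=1}^{n-1}\mu^v_{e_i}(u_i)\Bigg)\sum_{j=1}^n\mu_j^v(u_n),
\]
where the first sum runs over the ordered lists of edges that form a spanning tree of $\{1,\ldots,n\}$. Adding a constant to all $v_j$ and subtracting it from all $u_i$ changes none of these quantities. In the next statement we fix this freedom by setting $v_n=0$.

\begin{proposition}\label{pr:dual}
The map $p$ is a $C^1$ diffeomorphism from $\{v\colon v_n=0\}$ onto the open simplex. There are random vectors $u,v$ such that, almost surely,
\[
u_i+v_j\le\xi_{i,j}\ \text{ for all }i,j,\qquad M=\sum_iu_i+\sum_jv_j,
\]
and whose law is as follows: $p(v)$ is uniform on the simplex, and given $v$, the law of $u$ is proportional to ${\bf m}_v$.
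\end{proposition}

\begin{proof}
By (\ref{rho}), the $w_{jk}$ are continuous, and they are positive. We have $\partial_kp_j=-w_{jk}$ for $k\ne j$, and $\sum_jp_j=1$. So the differential of $p$ is the Laplacian matrix with conductances $w_{jk}$. Since $p=-\nabla\Phi$ for $\Phi(v):=\EE\min_j(\xi_{1,j}-v_j)$, the function $\Phi$ is strictly concave on $\{v_n=0\}$ and $p$ is injective there. For $q$ in the open simplex,
\[
q\cdot v+\Phi(v)\le\EE\xi_{1,1}-(\min q)(\max v-\min v),
\]
so the left side attains its maximum, at a point where $p(v)=q$. This proves the first claim. By the matrix-tree theorem, the Jacobian of $(v_j)_{j<n}\mapsto(p_j)_{j<n}$ is the sum over spanning trees of $\prod_ew_e(v)$.

A \emph{certificate} consists of an ordered spanning tree $(e_1,\ldots,e_{n-1})$ and numbers $u_1,\ldots,u_{n-1},v_1,\ldots,v_{n-1}$ such that, for all $i<n$,
\[
\xi_{i,j}=u_i+v_j\ \text{ if }j\in e_i,\qquad\xi_{i,j}>u_i+v_j\ \text{ if }j\notin e_i.
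\]
Suppose that one exists. Root the tree at a column $j$, and assign row $i$ to the endpoint of $e_i$ farther from $j$. This shows that the least cost of matching the first $n-1$ rows to the columns other than $j$ is $\sum_{i<n}u_i+\sum_{k\ne j}v_k$. These $n$ costs determine $v$, and hence the whole certificate, which is therefore unique. They also show that $M=\sum_{i\le n}u_i+\sum_jv_j$ with $u_n:=\min_j(\xi_{n,j}-v_j)$. Given the first $n-1$ rows, $u_n$ has density $\sum_j\mu_j^v$.

For a fixed ordered tree, the pairs $(i,j)$ with $j\in e_i$ form a tree on $2n-1$ vertices. So the linear map from $(u_i,v_i)_{i<n}$ to the corresponding entries $u_i+v_j$ has determinant $\pm1$, and the certificate has density $\prod_{i<n}\mu^v_{e_i}(u_i)$. Integrating over $u$ and summing over ordered trees gives $(n-1)!$ times the Jacobian of $p$. The simplex has volume $1/(n-1)!$, so a certificate exists almost surely and $p(v)$ is uniform.
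\end{proof}

\section{The perturbed cavity equation}

Normalized independent exponential variables are uniform on the simplex. By Propositions \ref{pr:cavity} and \ref{pr:dual}, we can thus sample $v$ by taking independent copies $Z_j$ of $Z$ and solving $p_j(v)\propto G(Z_j)$. We look for a solution $v_j=\theta(Z_j)$ with $\theta$ close to the identity. The expression $\Lambda(u+\theta(z))$ is not smooth in $\theta$. After the substitution $u=-\theta(x)$, however, its singularity stays on the diagonal $x=z$, and it becomes analytic in the Lipschitz function $\theta$. In this section we exploit this on a large window.

Let $L$ be large, $I:=[-L,L]$, $J:=[-2L,L]$, and let $\nu_0$ be the law of $Z$ conditioned on $Z\in I$. A map between complex Banach spaces, depending on $L$, is called \emph{tame} if for some $C$ and all large $L$ it is holomorphic and bounded by $L^C$ on the ball of radius $L^{-C}$ about the origin. We will use the following consequences of Cauchy's estimates.
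\begin{itemize}
\item The derivatives of a tame map $F$ are tame. In particular, $F-F(0)$ is smaller than any prescribed negative power of $L$ on some ball of radius $L^{-C}$.
\item Tameness is preserved by sums, by multilinear operations of norm at most $L^C$, and by substitution of tame maps vanishing at the origin.
\item If a tame map $F$ takes values in an algebra of H\"older or Lipschitz functions, then $e^{F-F(0)}$ is tame. So are $1/F$ and $\ln(F/F(0))$, provided that $|F(0)|\ge L^{-C}$ pointwise.
\end{itemize}
A bounded map into a H\"older or Lipschitz space is holomorphic as soon as its point evaluations are. The latter property will always be evident, so we only check the bounds. We also use the following fact: a function that is jointly $(\gamma+\gamma')$-H\"older in $(z,x)$ is $\gamma'$-H\"older as a map from $x$ to $C^\gamma(I)$. Indeed, its rectangular increments are $O(\min(|\Delta z|,|\Delta x|)^{\gamma+\gamma'})$.

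Let $\cM$ be the dual of $C^\gamma(I)$, with the pairing written as an integral. Let $\cB$ be the space of complex Lipschitz functions $b$ on $I$ with $b(-L)=0$, normed by the Lipschitz constant and extended by $0$ to $J$. Our variables are $(b,\zeta,\eps,t)\in\cB\times\cM\times\CC^2\times\CC$. Put
\[
\theta(x):=x+b(x),\qquad\nu:=\nu_0+\zeta,\qquad\Lambda_\eps(s):=-\frac{\ln\left(1-\eps_1s^d\omega(\eps_2s^\alpha)\right)}{\eps_1}.
\]
Then $\Lambda_\eps(s)/s^d$ is a holomorphic function of $(\eps_1s^d,\eps_2s^\alpha)$, equal to $1$ at the origin. The reason for this definition is that
\begin{equation}\label{hazard}
\bar F(s)=e^{-\Lambda_\eps(s)/n}\quad\text{for }0<s\le x_0n^{1/d},\quad\text{when }\eps=\eps(n):=(n^{-1},n^{-\alpha/d}).
\end{equation}
For $z,z'\in I$ and $x\in J$, define
\begin{align*}
H(z,x)&:=\Lambda_\eps(\theta(z)-\theta(x)){\bf 1}_{x<z},\\
K(z,x)&:=\Lambda'_\eps(\theta(z)-\theta(x)){\bf 1}_{x<z},\\
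g(x)&:=\exp\left(-\int H(z,x)\,\nu(\dd z)\right),\\
W^t(z)&:=\int_JK(z,x)\,g(x)e^{-t\theta(x)}\theta'(x)\,\dd x,\\
w^t(z,z')&:=\int_JK(z,x)K(z',x)\,g(x)e^{-t\theta(x)}\theta'(x)\,\dd x.
\end{align*}
We omit the superscript when $t=0$. A subscript $0$ indicates the value when all four variables vanish.

Suppose that $\|b\|\le1/2$ and $|\eps|\le L^{-C}$. For $x<z$, the ratio $(\theta(z)-\theta(x))/(z-x)$ lies within $1/2$ of $1$. So the powers above are well defined, and
\begin{equation}\label{K}
|K(z,x)|\le C(z-x)^{d-1},\qquad|K(z+h,x)-K(z,x)|\le Ch(z-x)^{d-2},
\end{equation}
the latter for $0<h\le z-x$. It follows that $H$ is jointly H\"older with exponent $\min(d,1)=\frac12+2\gamma$, and that $z\mapsto K(z,\cdot)$ is $2\gamma$-H\"older from $I$ to $L^2(J)$, both with norm at most $L^C$. In particular, $\int H(z,\cdot)\,\nu(\dd z)$ and $g/g_0$ are tame with values in $C^{1/2}(J)$.

The function $g_0\le1$ is non-decreasing, and $\int g_0\,\dd\nu_0\ge c$. Since $\nu_0$ has a bounded density, $\ln g_0$ is $L^C$-Lipschitz. So there is $h_L=L^{-C}$ such that $g_0$ varies by a factor at most $2$ on intervals of length $2h_L$. Restricting the integrals to a distance between $h_L$ and $2h_L$ from their upper endpoint, we get
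\begin{equation}\label{lower}
W_0(z)\ge\eta\,g_0(z),\qquad w_0(z,z')\ge\eta\,g_0(z\wedge z')\ge\eta\,g_0(z)g_0(z'),
\end{equation}
for some $\eta=L^{-C}$, which we now fix. Next, $\EE[\Lambda(Z-x)^2+\Lambda'(Z-x)^2]\le L^C$ for $x\in J$. By the Cauchy-Schwarz inequality and the tail bound on $Z$, we therefore have, uniformly on $J$,
\begin{equation}\label{g0}
g_0(x)=f(-x)+O(e^{-cL^d}),\qquad g_0'(x)=(fG')(-x)+O(e^{-cL^d}).
\end{equation}
Inserting the first estimate into $W_0$ and using (\ref{rde}) gives, uniformly on $I$,
\begin{equation}\label{W0}
W_0(z)=G(z)+O(e^{-cL^d}).
\end{equation}

The next lemma shows that $W$ is as regular as $\theta$, which is what allows us to use the implicit function theorem.

\begin{lemma}\label{lm:smooth}
Let $\|b\|\le1/2$ and $|\eps|\le L^{-C}$. For $\phi\in C^{1/2}(J)$ of norm at most $1$, set $V(z):=\int_JK(z,x)g_0(x)\phi(x)\theta'(x)\,\dd x$. Then $V/g_0$ is bounded by $L^C$ and is $L^C$-Lipschitz on $I$.
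\end{lemma}

\begin{proof}
The bound $|V|\le L^Cg_0$ follows from (\ref{K}) and the monotonicity of $g_0$. Let $\psi:=g_0\phi$, and fix $z,z+h\in I$ with $0<h\le h_L$. For $x\le z+h$,
\[
|\psi(x)-\psi(z)|\le L^Cg_0(z)|x-z|^{1/2}.
\]
Since $K(y,x)\theta'(x)=-\partial_xH(y,x)$, we have for $y\in\{z,z+h\}$
\[
V(y)=\psi(z)H(y,-2L)+\int_JK(y,x)\left(\psi(x)-\psi(z)\right)\theta'(x)\,\dd x.
\]
The function $H(\cdot,-2L)$ is $L^C$-Lipschitz on $I$. Splitting the integral at $z-h$ and using (\ref{K}),
\[
|V(z+h)-V(z)|\le L^Cg_0(z)\left(h+h\int_0^{3L}s^{d-3/2}\,\dd s+h^{d+1/2}\right).
\]
As $d>1/2$, this is at most $L^Cg_0(z)h$. The claim follows because $\ln g_0$ is $L^C$-Lipschitz.
\end{proof}

\begin{proposition}\label{pr:theta}
There is a tame map $(\zeta,\eps)\mapsto b\in\cB$, vanishing at the origin and real for real arguments, for which $W/W_0$ is constant on $I$.
\end{proposition}

\begin{proof}
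By Lemma \ref{lm:smooth} with $\phi=e^{-t\theta}g/g_0$, the ratio $W^t/g_0$ is tame with values in the Lipschitz functions on $I$. In view of (\ref{lower}),
\[
\Xi(b,\zeta,\eps):=\ln\frac W{W_0}-\ln\frac{W(-L)}{W_0(-L)}
\]
is tame with values in $\cB$. It vanishes at the origin, and we want to solve $\Xi=0$. We first show that $\mathcal L:=\partial_b\Xi(0)$ has an inverse of norm at most $L^C$.

For real $b$ and $(\zeta,\eps)=0$, the substitution $s=\theta(z)-\theta(x)$ gives
\[
W(z)=\int_0^{\theta(z)+2L}\Lambda'(s)\exp\left(-\int\Lambda\left(s+\theta(z')-\theta(z)\right)\nu_0(\dd z')\right)\dd s.
\]
We may differentiate under the integrals, because $\nu_0$ has a bounded density and $\Lambda'$ is locally square integrable. Recalling that $b(-L)=0$, we find that the derivative of $W$ in the direction $b$ is $q\,(b-Pb)$. Here the function $q>0$ and the Markov kernel $P$ on $I$ are defined by
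\[
q(z)P(z,\dd z'):=w_0(z,z')\,\nu_0(\dd z')+\Lambda'(z+2L)g_0(-2L)\,\delta_{-L}(\dd z').
\]
If $|\psi|\le1$, then $x\mapsto\int\Lambda'(z'-x)\psi(z')\,\nu_0(\dd z')$ has norm at most $L^C$ in $C^{1/2}(J)$, again because $\nu_0$ has a bounded density. By Lemma \ref{lm:smooth}, $qP\psi/g_0$ is thus bounded by $L^C$ and $L^C$-Lipschitz. Taking $\psi=1$ and using (\ref{lower}), we obtain $L^{-C}\le q/g_0\le L^C$. Three facts follow:
\begin{itemize}
\item the positive function $W_0/q$ is bounded by $L^C$ and is $L^C$-Lipschitz;
\item $P$ maps bounded functions to Lipschitz functions, with norm at most $L^C$;
\item $P(z,\dd z')\ge L^{-C}g_0(z')\,\nu_0(\dd z')$ for all $z\in I$.
\end{itemize}
The last one is Doeblin's condition. So $P$ has a unique invariant law $\pi$, and $\|P^k\psi-\pi(\psi)\|_\infty\le2(1-L^{-C})^k\|\psi\|_\infty$.

For $\phi\in\cB$, the equation $\mathcal Lb=\phi$ means that
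\begin{equation}\label{poisson}
b-Pb=(\phi+a)\,W_0/q\qquad\text{for some }a\in\CC.
\end{equation}
Integrating against $\pi$ determines $a$ and shows that $|a|\le\|\phi\|_\infty$. Applying $\sum_{k\ge0}P^k$ to the right side then gives a solution, which is unique up to an additive constant. After normalizing by $b(-L)=0$, we have $\|b\|_\infty\le L^C\|\phi\|$. The first two facts and (\ref{poisson}) give the same bound for the Lipschitz constant of $b$. Hence $\|\mathcal L^{-1}\|\le L^C$.

By Cauchy's estimates, there are now $C_1,C_2$ such that $b\mapsto b-\mathcal L^{-1}\Xi(b,\zeta,\eps)$ is a $\frac12$-contraction of the ball $\|b\|\le L^{-C_1}$ into itself whenever $\|(\zeta,\eps)\|\le L^{-C_2}$. Its iterates from $0$ are holomorphic in $(\zeta,\eps)$, are real for real arguments, and converge uniformly. Their limit is the required map.
\end{proof}

From now on, $b$ is this function of $(\zeta,\eps)$. We next build the functional that will describe the Laplace transform of $M$. Set
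\[
D^t(z):=\int w^t(z,z')\,\nu(\dd z'),\qquad Q^t(z,z'):=\frac{w^t(z,z')-\eta\,g_0(z)g_0(z')}{D^t(z)}.
\]
Let ${\bf Q}$ be the operator $\phi\mapsto\int Q^t(\cdot,z')\phi(z')\,\nu(\dd z')$ on $C^\gamma(I)$, and for $k\ge1$ let
\[
\mathrm{tr}^t_k:=\int\left({\bf Q}^{k-1}Q^t(\cdot,z)\right)(z)\,\nu(\dd z).
\]
Finally, define
\[
\Theta(t,\zeta,\eps):=\int\left(t\theta+\ln\frac{D^t}D\right)\dd\nu+\eps_1\Bigg(\ln\frac{\int W^t\,\dd\nu}{\int W\,\dd\nu}+\sum_{k\ge1}\frac{\mathrm{tr}_k-\mathrm{tr}^t_k}k\Bigg).
\]

\begin{proposition}\label{pr:Theta}
The function $\Theta$ is tame, is real for real arguments, and vanishes for $t=0$. On a ball of radius $L^{-C}$, we have $|\mathrm{tr}_k^t|\le L^C(1-L^{-C})^k$ for all $k\ge1$.
\end{proposition}

\begin{proof}
We can write
\[
\frac{w^t(z,z')}{g_0(z)}=\int_JK(z,x)K(z',x)\,\frac{g_0(x\wedge z)}{g_0(z)}\left[\frac{g(x)}{g_0(x)}e^{-t\theta(x)}\theta'(x)\right]\dd x.
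\]
The bracket is bounded, and the ratio before it is at most $1$ and is $L^C$-Lipschitz in $z$. Since $z\mapsto K(z,\cdot)\in L^2(J)$ is $2\gamma$-H\"older, the left side is jointly $2\gamma$-H\"older, with norm at most $L^C$. It is therefore tame with values in $\mathcal K:=C^\gamma(I,C^\gamma(I))$, a space in which the two variables play symmetric roles. Hence $D^t/g_0$ is tame in $C^\gamma(I)$, and $D_0/g_0\ge L^{-C}$ by (\ref{lower}). This shows that $\ln(D^t/D)\in C^\gamma(I)$, the kernel $Q^t\in\mathcal K$ and the operator ${\bf Q}$ are tame. Likewise $\int W^t\,\dd\nu$ is tame, and is at least $L^{-C}$ at the origin.

It remains to bound the traces. By (\ref{lower}), $Q_0\ge0$, and
\[
{\bf Q}_01=1-\eta\,\frac{g_0}{D_0}\int g_0\,\dd\nu_0\le1-L^{-C}.
\]
Also, ${\bf Q}_0$ maps bounded functions into $C^\gamma(I)$ with norm at most $L^C$. So $\|{\bf Q}_0^k\|\le B\beta^k$ on $C^\gamma(I)$ for all $k\ge0$, where $B=L^C$ and $\beta=1-L^{-C}$. Expanding the product gives
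\[
\|{\bf Q}^k\|\le B\left(\beta+B\|{\bf Q}-{\bf Q}_0\|\right)^k,
\]
which is at most $B((1+\beta)/2)^k$ on a ball of radius $L^{-C}$. Restriction to the diagonal is bounded from $\mathcal K$ to $C^\gamma(I)$, so $|\mathrm{tr}^t_k|\le L^C\|{\bf Q}^{k-1}\|$. The series in $\Theta$ thus converges uniformly, and its sum is tame. The other claims are immediate.
\end{proof}

\section{Expansion of the cumulants $(n\to\infty)$}

Let $N$ be a large integer, let $n$ range over $[N,4N]$, and put
\[
\ell:=\ln N,\qquad L:=\ell^{3/d}.
\]
The function $\Theta$ is then the same for all these $n$. We call a quantity \emph{tiny} if it is $O(e^{-c\ell^3})$, and \emph{negligible} if it is $O(N^{-r})$ for every $r$. A tiny quantity stays tiny after multiplication by $e^{C\ell^2}$.

Let $Z_1,\ldots,Z_n$ be independent with law $\nu_0$, and set
\[
\zeta_n:=\frac1n\sum_{j=1}^n\delta_{Z_j}-\nu_0,\qquad\Omega:=\left\{\max_j|Z_j|\le\ell^{2/d},\ \|\zeta_n\|\le N^{-\gamma/3}\right\}.
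\]
The complement of $\Omega$ has negligible probability. Indeed, the first condition fails with probability at most $Cne^{-c\ell^2}$. By the Dvoretzky-Kiefer-Wolfowitz inequality, the Kolmogorov distance between the empirical measure and $\nu_0$ is at most $N^{-2/5}$, except with negligible probability. In that case their $L^1$ transport distance is at most $2LN^{-2/5}$, and Jensen's inequality gives $\|\zeta_n\|\le(2LN^{-2/5})^\gamma$.

On $\Omega$, we evaluate the objects of Section 4 at $(\zeta_n,\eps(n))$. For large $N$, $\theta$ is then increasing and within $1$ of the identity. Put $y_j:=\theta(Z_j)$. Given the $Z_j$, draw $u'$ from the normalized restriction of ${\bf m}_y$ to $(-\infty,2L]^n$, and let
\[
M':=\sum_iu_i'+\sum_jy_j.
\]
Outside $\Omega$, let $M':=0$. In both cases $|M'|\le CnL$.

\begin{proposition}\label{pr:coupling}
On $\Omega$, for complex $|t|\le L^{-C}$,
\begin{equation}\label{laplace}
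\EE\left[e^{tM'}\,\middle|\,Z_1,\ldots,Z_n\right]=e^{n\Theta(t,\zeta_n,\eps(n))}.
\end{equation}
Moreover, $M$ and $M'$ can be coupled so that $M-M'$ is tiny outside an event of negligible probability. This holds under (\ref{hyp}) alone, without the temporary assumption of Section 3.
\end{proposition}

\begin{proof}
For $u=-\theta(x)$ with $x\in J$, (\ref{hazard}) gives
\begin{equation}\label{dictionary}
\mu_j^y(u)=\frac{K(Z_j,x)g(x)}n,\qquad\mu_{jk}^y(u)=\frac{K(Z_j,x)K(Z_k,x)g(x)}{n^2}.
\end{equation}
This covers $-\theta(L)\le u\le2L$, and both functions vanish for smaller $u$. So the left side of (\ref{laplace}) equals
\[
e^{nt\int\theta\,\dd\nu}\ \frac{\int W^t\,\dd\nu}{\int W\,\dd\nu}\ \frac{\mathcal T(t)}{\mathcal T(0)},
\]
where $\mathcal T(t)$ is the spanning-tree sum with edge weights $w^t(Z_j,Z_k)/n$. The corresponding Laplacian has entries $D^t(Z_j){\bf 1}_{j=k}-w^t(Z_j,Z_k)/n$. It is singular, and all its cofactors equal $\mathcal T(t)$. Adding the rank-one matrix $\eta g_0(Z_j)g_0(Z_k)/n$ and taking determinants, we get
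\[
\mathcal T(t)\,\frac\eta n\Big(\sum_jg_0(Z_j)\Big)^2=\det\left({\bf 1}_{j=k}-\frac{Q^t(Z_j,Z_k)}n\right)\prod_jD^t(Z_j).
\]
The $k$-th power of the matrix $(Q^t(Z_i,Z_j)/n)_{i,j}$ has trace $\mathrm{tr}_k^t$. These traces decay geometrically, so the determinant equals $\exp(-\sum_k\mathrm{tr}^t_k/k)$. This proves (\ref{laplace}).

For the coupling, define $v$ by $p_j(v)=G(Z_j)/\sum_kG(Z_k)$. Conditioning $n$ copies of $Z$ to lie in $I$ changes their law by a tiny amount in total variation. Up to this error, $v$ has the law described in Proposition \ref{pr:dual}. We claim that on $\Omega$, after adding a constant to $v$,
\begin{equation}\label{close}
\max_j|v_j-y_j|\ \text{ is tiny}.
\end{equation}
Since $\bar F(L)^n$ is tiny, (\ref{dictionary}) shows that $p_j(y)-W(Z_j)/n$ is tiny. By Proposition \ref{pr:theta} and (\ref{W0}), there is thus a bounded constant $a$ such that $p_j(y)-aG(Z_j)/n$ is tiny for all $j$. Summing over $j$ identifies $a\sum_jG(Z_j)/n$ as $1$ up to a tiny error. Hence $p(y)-p(v)$ is tiny.

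Next, let $R:=\ell^{2/d}+2$. Restricting the integral to $u\in[R+1,R+2]$ gives
\begin{equation}\label{conductance}
w_{jk}(y')\ge e^{-C\ell^2}\qquad\text{whenever }\|y'\|_\infty\le R.
\end{equation}
Let $\Delta:=\max(v-y)-\min(v-y)$, and suppose that $\Delta>0$. There is a non-empty proper subset $A$ of columns such that, after shifting $v$, we have $v-y\ge\Delta/n$ on $A$ and $v-y\le0$ off $A$. The function $p_A:=\sum_{j\in A}p_j$ increases in the coordinates in $A$ and decreases in the others. Its derivative in the direction ${\bf 1}_A$ is $\sum_{j\in A,k\notin A}w_{jk}$. With $s:=\min(\Delta/n,1)$, (\ref{conductance}) therefore yields
\[
p_A(v)\ge p_A(y+s{\bf 1}_A)\ge p_A(y)+se^{-C\ell^2}.
\]
So $\Delta$ is tiny, which proves (\ref{close}).

By (\ref{rho}), (\ref{close}) and the fact that $\bar F(L)^{n-2}$ is tiny, the functions $\mu^v_{jk}-\mu^y_{jk}{\bf 1}_{(-\infty,2L]}$ and $\mu^v_j-\mu^y_j{\bf 1}_{(-\infty,2L]}$ have tiny $L^1$ norms. By (\ref{conductance}), the first norm is also tiny relative to $w_{jk}(y)$. In passing from ${\bf m}_v$ to the restriction of ${\bf m}_y$, the term of each tree thus changes by a tiny fraction of its mass. The normalized measures are therefore at a tiny total variation distance. So we can arrange that $u=u'$ outside an event of negligible probability, and then $M-M'$ is tiny.

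Finally, a general $X$ satisfying (\ref{hyp}) can be coupled with its modification from Section 3 so that the two are equal unless both exceed $x_0$. When $u=u'$ and (\ref{close}) holds, all sums $u_i+v_j$ are at most $4L<x_0n^{1/d}$. Changing the entries above $x_0$ then affects neither the inequalities $u_i+v_j\le\xi_{i,j}$ nor the cases of equality. So it does not affect $M$.
\end{proof}

We will replace $\Theta$ by Taylor polynomials, and use the following standard computation. A \emph{form of degree $k$} is a map $\zeta\mapsto\Pi(\zeta,\ldots,\zeta)$, where $\Pi$ is $k$-linear on $\cM$ with norm at most $L^C$. Constants may depend on the number and the degrees of the forms involved.

\begin{lemma}\label{lm:forms}
\begin{enumerate}
\item[(a)] The joint cumulant of $q$ forms evaluated at $\zeta_n$ equals $n^{1-q}$ times a polynomial in $1/n$. This polynomial has bounded degree, and its coefficients are at most $L^C$ and do not depend on $n$.
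\item[(b)] Let $\Pi$ be a form of degree $k$, and let $\tilde\nu$ be a complex measure on $I$ with $\tilde\nu(I)=1$ and $\|\tilde\nu-\nu_0\|_{\rm TV}\le1$. Then
\[
\left|\int\Pi(\zeta_n)\,\dd\tilde\nu^{\otimes n}\right|\le L^C\left(\|\tilde\nu-\nu_0\|_{\rm TV}+n^{-1/2}\right)^k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Expand each form as
\[
\Pi(\zeta_n)=n^{-k}\sum_{j_1,\ldots,j_k}\Pi(\delta_{Z_{j_1}}-\nu_0,\ldots,\delta_{Z_{j_k}}-\nu_0),
\]
and group the terms by the pattern of coincidences among the indices. A pattern with $a$ distinct indices occurs $n(n-1)\cdots(n-a+1)$ times.

In (a), let $k$ be the total degree. The joint cumulant of a term vanishes unless the $q$ tuples of indices are connected through shared indices, and this forces $a\le k-(q-1)$. In (b), an index that occurs once is integrated by putting $\tilde\nu-\nu_0$ in its slot. If $a_1$ indices occur once, then $a-a_1\le(k-a_1)/2$. So the pattern contributes at most $L^C\|\tilde\nu-\nu_0\|_{\rm TV}^{a_1}\,n^{-(k-a_1)/2}$.
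\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (i)]
\emph{An expansion on $[N,4N]$.} Fix $k\ge1$ and $r>0$. By increasing $r$, we may assume that $r\notin\cS$. Write $\Theta=\sum_{i\ge1}t^i\Theta_i(\zeta,\eps)$; each $\Theta_i$ is tame. Let $\Pi_i$ be the Taylor polynomial of $\Theta_i$ of a large degree $k'$, and put
\[
S(t):=n\sum_{i=1}^kt^i\,\Pi_i(\zeta_n,\eps(n)).
\]
We claim that if $k'$ is large enough, then
\begin{equation}\label{cumulants}
\kappa_m(M)=\partial_t^m\ln\EE e^{S(t)}\Big|_{t=0}+O(N^{-r}),\qquad1\le m\le k.
\end{equation}
The graph $K_{n,n}$ contains $n$ edge-disjoint perfect matchings, so $\PP(M_n>x)\le(n\EE X/x)^n$. Hence each fixed moment of $M$ is at most a power of $N$, for large $N$. By Proposition \ref{pr:coupling} and the Cauchy-Schwarz inequality, $\EE M^m$ differs negligibly from
\[
\EE\left[{\bf 1}_\Omega\,\partial_t^me^{n\Theta(t,\zeta_n,\eps(n))}\Big|_{t=0}\right].
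\]
The derivative is a fixed polynomial in $n\Theta_1,\ldots,n\Theta_m$. On $\Omega$ we have $\Theta_i-\Pi_i=O(N^{-ck'})$, with $c$ independent of $k'$. Also $|\Pi_i|\le L^C$ everywhere, since $\|\zeta_n\|\le2$. So we may replace $\Theta_i$ by $\Pi_i$ and then drop ${\bf 1}_\Omega$, at a cost which is an arbitrarily large negative power of $N$ when $k'$ is large. Cumulants are polynomials in moments, so (\ref{cumulants}) follows.

In terms of joint cumulants, the main term in (\ref{cumulants}) is
\begin{equation}\label{joint}
m!\sum_{q=1}^m\frac{n^q}{q!}\sum_{i_1+\cdots+i_q=m}\kappa\left(\Pi_{i_1}(\zeta_n,\eps(n)),\ldots,\Pi_{i_q}(\zeta_n,\eps(n))\right).
\end{equation}
By Lemma \ref{lm:forms} (a), this is $n$ times a polynomial in $n^{-1}$ and $n^{-\alpha/d}$, of bounded degree and with coefficients at most $L^C$. Discarding the exponents above $r$, we obtain numbers $a_s(N)$ such that
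\begin{equation}\label{local}
\frac{\kappa_m(M)}n=\sum_{s\in\cS,\ s<r}a_s(N)\,n^{-s}+O(N^{-r}),\qquad N\le n\le4N.
\end{equation}

\emph{Removing the dependence on $N$.} Comparing (\ref{local}) for $N$ and $2N$ gives
\[
\sum_{s\in\cS,\ s<r}\left(a_s(N)-a_s(2N)\right)N^{-s}\,(n/N)^{-s}=O(N^{-r}),\qquad2N\le n\le4N.
\]
The finitely many functions $x^{-s}$ are linearly independent and Lipschitz on $[2,4]$. For large $N$, the coefficients of any linear combination of them are thus bounded by a constant times its maximum modulus over the points $n/N$. Hence $a_s(N)-a_s(2N)=O(N^{s-r})$. Along the powers of two, $a_s(N)$ therefore has a limit $a_{m,s}$, and $a_s(N)-a_{m,s}=O(N^{s-r})$. Inserting this in (\ref{local}) gives the stated expansion, since $\kappa_m(M)=n^{m/d}\kappa_m(M_n)$. By uniqueness of asymptotic expansions, $a_{m,s}$ does not depend on $r$.

\emph{The leading coefficients.} The constant term $a_0(N)$ involves only $\Theta(t,\zeta,0)$, whose definition does not refer to $\omega$ or $\alpha$. So $a_{m,0}$ depends only on $m$ and $d$. From (\ref{joint}),
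\[
\kappa_1(M)/n=\Theta_1(0)+o(1),\qquad\kappa_2(M)/n\ge2\Theta_2(0)+o(1).
\]
At $(\zeta,\eps)=0$ we have $D^t(z)=\int_J\Lambda'(z-x)g_0'(x)e^{-tx}\,\dd x$. Thus $\Theta_1(0)$ and $2\Theta_2(0)$ are the $\nu_0(\dd z)$-averages of the mean and the variance of $z-x$, where $x\in J$ has density $\Lambda'(z-x)g_0'(x)/D_0(z)$. By (\ref{g0}), for $j=0,1,2$ and $z\in I$,
\[
\int_J(z-x)^j\Lambda'(z-x)g_0'(x)\,\dd x=\EE\left[(z+Z)^j\Lambda'(z+Z)\right]+O(e^{-cL^d}).
\]
The expectation is $G'(z)$ for $j=0$, and $d\,G(z)$ for $j=1$. For $|z|\le\sqrt L$, (\ref{lower}) gives $D_0(z)\ge e^{-CL^{d/2}}$, so the mean is $d\,G(z)/G'(z)+o(1)$ uniformly. For the other $z$ it lies in $[0,3L]$, and these $z$ have $\nu_0$-measure $o(1/L)$. Therefore
\[
a_{1,0}=d\,\EE\left[\frac{G(Z)}{G'(Z)}\right]=d\int_\R fG=-d\int_\R f\ln f.
\]
For each fixed $z$, the variance converges to that of an absolutely continuous law, which is positive. By Fatou's lemma, $\liminf\Theta_2(0)>0$, and so $a_{2,0}>0$.
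\end{proof}

\section{Expansion of the distribution function $(n\to\infty)$}

We keep the notation of Section 5. To pass from cumulants to the distribution function, we need to control the characteristic function of $M'$ on the whole line.

\begin{lemma}\label{lm:char}
Uniformly over real $|\tau|>N^{-9/20}$, the quantity $\EE e^{\mathrm i\tau M'}$ is negligible. For every $r>0$ and every sufficiently large $k$, uniformly over real $|\tau|\le N^{-9/20}$,
\[
\EE e^{\mathrm i\tau M'}=\exp\left(\sum_{m=1}^k\frac{\kappa_m(M)}{m!}(\mathrm i\tau)^m\right)+O(N^{-r}).
\]
\end{lemma}

\begin{proof}
On $\Omega$, condition on the $Z_j$ and on the ordered tree in the definition of ${\bf m}_y$. The $u_i'$ are then independent. If $e_i=\{j,k\}$ and $u_i'=-\theta(x)$, then by (\ref{dictionary}) the variable $x$ has density
\[
\frac{K(Z_j,x)K(Z_k,x)g(x)\theta'(x)}{w(Z_j,Z_k)}\le L^CK(Z_j,x)K(Z_k,x).
\]
Here we used (\ref{lower}), the monotonicity of $g_0$, and the fact that $K$, $g$ and $\theta'$ are within constant factors of their values at the origin. By (\ref{K}) and the Cauchy-Schwarz inequality, $u_i'$ falls in a given set of measure $h\le1$ with probability at most $L^Ch^{4\gamma}$. It also lies in $[-2L,2L]$. For any phase $\varphi$, the set of $u\in[-2L,2L]$ such that $\tau u-\varphi$ is within $a\le1$ of $2\pi\mathbb Z$ has measure at most $Ca(L+1/|\tau|)$. If $a=L^{-C}\min(|\tau|,1)$ with $C$ large, this set has probability at most $1/2$. Hence the conditional characteristic function of $u_i'$ has modulus at most $1-L^{-C}\min(\tau^2,1)$. Multiplying over $i<n$ proves the first claim.

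For the second claim, take $S$ as in (\ref{cumulants}). Separate the terms of total degree at most $2$ in $(t,\zeta)$:
\[
S(t)=n\left(t\,\Pi_1(0,\eps(n))+t^2\,\Pi_2(0,\eps(n))\right)+t\sum_{j=1}^n\psi(Z_j)+R(t).
\]
Here $\psi$ is real with $|\psi|\le L^C$, and $R(t)$ is a finite sum of terms $nt^i\Pi(\zeta_n)$, where $i\ge1$ and $\Pi$ is a real form with $i+\deg\Pi\ge3$. For complex $|t|\le N^{-2/5}$, let $\nu_t:=e^{t\psi}\nu_0/\int e^{t\psi}\,\dd\nu_0$. Then $\|\nu_t-\nu_0\|_{\rm TV}\le L^CN^{-2/5}$, and Lemma \ref{lm:forms} (b) gives, for each fixed $j\ge1$,
\begin{equation}\label{R}
\left|\int R(t)^j\,\dd\nu_t^{\otimes n}\right|\le L^CN^{-j/5},\qquad\EE|R(t)|^{2j}\le L^CN^{-2j/5}.
\end{equation}
Consider the function
\[
\chi(t):=\EE\Bigg[e^{S(t)-R(t)}\sum_{j=0}^k\frac{R(t)^j}{j!}\Bigg]=\EE\left[e^{S(t)-R(t)}\right]\sum_{j=0}^k\frac1{j!}\int R(t)^j\,\dd\nu_t^{\otimes n}.
\]
On the disc $|t|\le N^{-2/5}$, the last sum is $1+o(1)$ by (\ref{R}), and so is $\int e^{t\psi}\,\dd\nu_0$. Hence $\chi$ has a holomorphic logarithm there, vanishing at $0$ and bounded by $n$. Since $R(0)=0$, the functions $\chi(t)$ and $\EE e^{S(t)}$ have the same Taylor coefficients up to order $k$. By (\ref{cumulants}) and Cauchy's estimates,
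\begin{equation}\label{chi}
\ln\chi(t)=\sum_{m=1}^k\frac{\kappa_m(M)}{m!}t^m+O\left(N^{-r}+N^{1-k/20}\right),\qquad|t|\le N^{-9/20}.
\end{equation}

Now let $t=\mathrm i\tau$. Then $|e^{S(t)-R(t)}|\le1$, because $\Pi_2(0,\eps(n))=\Theta_2(0)+o(1)$ is positive. By (\ref{R}) and Markov's inequality, the event $\Omega\cap\{|R(t)|\le N^{-1/6}\}$ fails with negligible probability. On this event, if $k$ and then $k'$ are large, we have $n\Theta-S=O(N^{-r})$, and so $e^{n\Theta}$ differs by $O(N^{-r})$ from the integrand defining $\chi(t)$. Off this event, the integrand is at most a power of $N$, and $|e^{tM'}|=1$. Thus (\ref{laplace}) yields $\EE e^{tM'}=\chi(t)+O(N^{-r})$. In particular $\chi(t)$ is bounded, and (\ref{chi}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (ii)]
Fix $r>0$ and a large $k$, and let $Y':=(M'-\EE M)/\sqrt{\mathrm{Var}\,M}$. By part (i), $\mathrm{Var}\,M$ is of exact order $n$, and $\kappa_m(Y_n)=O(n^{1-m/2})$. For $|s|\le CN^{1/20}$, the function (\ref{edgeworth}) is thus bounded on the disc $|z|\le N^{1/4}$. So at $z=1$ it differs from its Taylor polynomial of degree $k$ by $O(N^{-k/4})$. For $|s|\ge cN^{1/20}$, that Taylor polynomial is negligible, because of its Gaussian factor. Let $\Delta(s)$ be the difference between $\EE e^{\mathrm isY'}$ and the Fourier transform of $\dd\mathcal E_{n,k}$. Lemma \ref{lm:char}, applied with $k+2$, now gives $\Delta(s)=O(N^{-r})$ uniformly on $\R$. We also have $|\Delta(s)|\le N^C|s|$, since both measures have mass $1$ and first absolute moment at most $N^C$.

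Esseen's smoothing inequality \cite[Chapter V]{Pe75} states that, for every $T>0$,
\[
\sup_x\left|\PP(Y'\le x)-\mathcal E_{n,k}(x)\right|\le C\int_{-T}^T\frac{|\Delta(s)|}{|s|}\,\dd s+\frac CT\sup_x|\mathcal E_{n,k}'(x)|.
\]
The derivative $\mathcal E'_{n,k}$ is bounded, so with $T=N^r$ the right side is $O(N^{-r}\ln N)$. By Proposition \ref{pr:coupling} and the same derivative bound, the estimate persists with $Y_n$ in place of $Y'$.

Finally, the coefficient of $z^i$ in (\ref{edgeworth}) is $e^{-s^2/2}$ times a polynomial in $s$ with coefficients $O(n^{-i/2})$. Hence $\mathcal E_{n,k}-\mathcal E_{n,j}=O(n^{-(j+1)/2})$ uniformly, for $j\le k$. Choosing $r>(j+1)/2$ proves the claim at any given order $j$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Al01} D.~Aldous. The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures Algorithms}, 18:381--418, 2001.
\bibitem{BhGh78} R.~N. Bhattacharya and J.~K. Ghosh. On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.}, 6:434--451, 1978.
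\bibitem{Ca77} A.~P. Calder\'on. Cauchy integrals on Lipschitz curves and related operators. \emph{Proc. Nat. Acad. Sci. USA}, 74:1324--1327, 1977.
\bibitem{CDMS17} S.~Caracciolo, M.~P. D'Achille, E.~M. Malatesta and G.~Sicuro. Finite-size corrections in the random assignment problem. \emph{Phys. Rev. E}, 95:052129, 2017.
\bibitem{La14} J.~Larsson. The minimum perfect matching in pseudo-dimension $0<q<1$. arXiv:1403.3635.
\bibitem{LiWa04} S.~Linusson and J.~W\"astlund. A proof of Parisi's conjecture on the random assignment problem. \emph{Probab. Theory Related Fields}, 128:419--440, 2004.
\bibitem{MePa85} M.~M\'ezard and G.~Parisi. Replicas and optimization. \emph{J. Physique Lett.}, 46:771--778, 1985.
\bibitem{MePa87} M.~M\'ezard and G.~Parisi. On the solution of the random link matching problems. \emph{J. Physique}, 48:1451--1459, 1987.
\bibitem{Mo26} G.~Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123.
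\bibitem{NaPrSh05} C.~Nair, B.~Prabhakar and M.~Sharma. Proofs of the Parisi and Coppersmith-Sorkin random assignment conjectures. \emph{Random Structures Algorithms}, 27:413--444, 2005.
\bibitem{PaRa02} G.~Parisi and M.~Rati\'eville. On the finite size corrections to some random matching problems. \emph{Eur. Phys. J. B}, 29:457--468, 2002.
\bibitem{Pe75} V.~V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{Sa15} J.~Salez. The M\'ezard-Parisi equation for matchings in pseudo-dimension $d>1$. \emph{Electron. Commun. Probab.}, 20:1--7, 2015.
\bibitem{Sh26} J.~Shkrob. Free energy of the bipartite random assignment problem. arXiv:2611.30801.
\bibitem{Wa05} J.~W\"astlund. The variance and higher moments in the random assignment problem. \emph{Link\"oping Studies in Mathematics}, 8, 2005.
\bibitem{Wa12} J.~W\"astlund. Replica symmetry of the minimum matching. \emph{Ann. of Math.}, 175:1061--1091, 2012.
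\bibitem{Wa26} J.~W\"astlund. Moment generating functions in combinatorial optimization: Bipartite matching. arXiv:2602.07563.
\bibitem{Xu26} Y.~Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509.
\end{thebibliography}

\end{document}
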